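\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LD}{\mathcal{L}_D}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}

\title{A Short Convergence Proof for Concurrent Adversarial Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Concurrent Adversarial Learning (ConAdv) speeds up large-batch adversarial
training by computing attacks from stale weights. Its convergence proof follows
the usual route for min-max problems, through a Danskin-type gradient formula and
a Lipschitz bound on the gradient of the robust objective. We give a
self-contained proof that invokes neither. One elementary estimate on the loss an
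adversary gives up by reusing an old attack yields differentiability, the descent
inequality and the cost of the delay. Completing a square then gives the rate.
The original bound needs a correction, because it is false for short runs. We
prove it with its printed constants when $T\ge16L\Delta/\sigma^2$, and for every
number of steps $T$ after adding the term $2L\Delta/T$. A quadratic example shows
that the coefficient of this term is optimal and that $16$ cannot be replaced by
any number below $4$.
\end{abstract}

\section{Introduction}

An adversarial training step computes an attack and then a weight update, and the
second computation must wait for the first. \citet{liu} remove this wait by
attacking weights that are $\tau$ steps old. Their main theorem says that the
resulting method, ConAdv, still approaches stationarity. In notation recalled in
Section~\ref{sec:analysis}, it asserts that
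\begin{equation}\label{eq:printed}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\LD(\theta_t)\|^2
\le 2\sigma\sqrt{\frac{L\Delta}{T}}
+\frac{L_{\theta x}^2}{2}
\left(\frac{\tau ML_{x\theta}}{L\mu}+\sqrt{\frac{\lambda}{\mu}}\right)^2 .
\end{equation}

Proofs of such bounds usually begin with the regularity of the robust objective
$\LD$. They show that the optimal attack is Lipschitz in the weights,
differentiate through the maximum, deduce that $\nabla\LD$ is Lipschitz, and
integrate to obtain a quadratic upper bound on $\LD$.

Is this detour through gradients needed? We work with loss values instead. An
attack that is optimal at $\theta'$ loses only $O(\|\theta-\theta'\|^2)$ when
reused at $\theta$. Up to a quadratic error, $\LD$ is therefore an ordinary
training loss on a fixed data set, and its derivative and quadratic upper bound
can be read off at once. The same estimate controls the stale attacks that ConAdv
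uses.

This note makes three contributions:
\begin{itemize}
\item We replace the regularity argument by one lemma, proved from strong
concavity and the mean value theorem. The stochastic part needs one completed
square and one use of Young's inequality. No external convergence or envelope
theorem is used.
\item We prove \eqref{eq:printed} as printed when $T\sigma^2\ge16L\Delta$, and
with the extra term $2L\Delta/T$ for all $T$. The original argument gives the
leading constant $4$ in place of $2$.
\item We show by example that \eqref{eq:printed} cannot be proved for all $T$, so
a correction of this kind is unavoidable.
\end{itemize}

\section{Background}

\subsection{Large-Batch Training}

\citet{liu} introduced ConAdv to preserve test accuracy at very large batch
sizes. \citet{zhang} study distributed adversarial training for robustness, with
an analysis that covers layerwise learning rates and quantization. Our subject is
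only the theorem of \citet{liu}, which concerns plain stochastic gradient updates.

\subsection{Adversarial Learning}

The closest earlier analyses are those of \citet{sinha} and \citet{wang}. Both
treat inexact attacks without delay, establish smoothness of the robust
objective, and obtain the leading term $4\sigma\sqrt{L\Delta/T}$ for
$T\ge L\Delta/\sigma^2$. The proof of \citet{liu} adds a delay to this scheme.
The same smoothness lemma underlies the minimax analysis of \citet{lin}, and
Danskin's theorem remains the starting point in recent work such as
\citet{zhou}. The bound $\sqrt{\lambda/\mu}$ on the error of an inexact attack,
which we reprove in one line, is from \citet{wang}.

The idea behind our lemma is classical in perturbation analysis: compare quadratic
growth at an optimum with the Lipschitz constant of the difference of two
objectives \citep[Proposition~4.32]{bonnans}. We keep the bound on values that
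this comparison gives, as well as the bound on distances.

\subsection{Inexact Gradient Methods}

The telescoping argument for nonconvex stochastic gradient descent is that of
\citet{ghadimi}, whose bound for unbiased gradients already has a term of order
$L\Delta/T$. Completing the square in the descent inequality is also familiar;
\citet{friedlander} do so for inexact gradients with step $1/L$.
\citet{ajalloeian} give a short general analysis of biased gradients. It assumes
smoothness of the objective, and at the step size used here it gives the leading
constant $3$ even without bias, so it does not imply \eqref{eq:printed}.

\section{Proposed Analysis}\label{sec:analysis}

We first recall the algorithm and then state the assumptions, the lemma and the
theorem. Both proofs are given in full in the Appendix.

\subsection{Concurrent Adversarial Learning}

Let $(x_i,y_i)$, $1\le i\le n$, be the training data. Write
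$f_i(\theta,x)=\mathcal L(\theta;x,y_i)$ for the differentiable loss at weights
$\theta\in\mathbb R^p$, and $\|\cdot\|$ for the Euclidean norm. Let
$x_i^*(\theta)$ maximize $f_i(\theta,\cdot)$ over
$\X_i=\{x:\|x-x_i\|_\infty\le\epsilon\}$. The objective is
\[
\LD(\theta)=\frac1{2n}\sum_{i=1}^n
\bigl[f_i(\theta,x_i)+f_i(\theta,x_i^*(\theta))\bigr].
\]
The attack returns a \emph{$\lambda$-solution}, that is, a point
$\hat x_i(\theta)\in\X_i$ with
\begin{equation}\label{eq:lambda}
\bigl\langle\nabla_xf_i(\theta,\hat x_i(\theta)),\,
x_i^*(\theta)-\hat x_i(\theta)\bigr\rangle\le\lambda .
\end{equation}
With mini-batch $\B_t$, and with $\theta_s=\theta_0$ for $s<0$, ConAdv takes the
step
\[
\theta_{t+1}=\theta_t-\eta\hat g_t,\qquad
\hat g_t=\frac1{2|\B_t|}\sum_{i\in\B_t}
\bigl[\nabla_\theta f_i(\theta_t,x_i)
+\nabla_\theta f_i(\theta_t,\hat x_i(\theta_{t-\tau}))\bigr].
\]
Let $g_t$ be the same average with $x_i^*(\theta_t)$ in place of
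$\hat x_i(\theta_{t-\tau})$.

\subsection{Convergence Analysis}

The assumptions are those of \citet{liu}.\footnote{We correct two misprints in
that paper, the sign of the update and a missing square in
Assumption~\ref{a:concave}, and we make the conditioning in
Assumption~\ref{a:noise} explicit. Each reading is the one used in its proof. Its
fourth Lipschitz condition, with constant $L_{xx}$, is not needed.} The first two
are required for all $i$, all $\theta,\theta'$ and all $x,x'\in\X_i$.

\begin{assumption}\label{a:lip}
The partial gradients obey
\begin{align*}
\|\nabla_\theta f_i(\theta,x)-\nabla_\theta f_i(\theta',x)\|
&\le L_{\theta\theta}\|\theta-\theta'\|,\\
\|\nabla_\theta f_i(\theta,x)-\nabla_\theta f_i(\theta,x')\|
&\le L_{\theta x}\|x-x'\|,\\
\|\nabla_x f_i(\theta,x)-\nabla_x f_i(\theta',x)\|
&\le L_{x\theta}\|\theta-\theta'\|.
\end{align*}
\end{assumption}

\begin{assumption}\label{a:concave}
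For some $\mu>0$,
\[
f_i(\theta,x')\le f_i(\theta,x)+\langle\nabla_xf_i(\theta,x),x'-x\rangle
-\frac\mu2\|x'-x\|^2 .
\]
\end{assumption}

\begin{assumption}\label{a:bounded}
At every step, $\|\hat g_t\|\le M$.
\end{assumption}

\begin{assumption}\label{a:noise}
At every step, $\E[g_t\mid\theta_t]=\nabla\LD(\theta_t)$ and
$\E\|g_t-\nabla\LD(\theta_t)\|^2\le\sigma^2$.
\end{assumption}

The existence of $\nabla\LD$ will follow from the first two assumptions. Our only
lemma concerns the \emph{regret} of an attack $z\in\X_i$, defined by
\[
R_i(\theta,z)=f_i(\theta,x_i^*(\theta))-f_i(\theta,z).
\]

\begin{lemma}\label{lem}
Let $c=\min(L_{\theta x},L_{x\theta})$. Assumptions~\ref{a:lip}
and~\ref{a:concave} imply that, for all $\theta,\theta'$ and all $z\in\X_i$,
\[
\textup{(a)}\quad R_i(\theta,z)\ge\frac\mu2\|z-x_i^*(\theta)\|^2,
\qquad\qquad
\textup{(b)}\quad R_i(\theta,x_i^*(\theta'))\le\frac{c^2}{2\mu}\|\theta-\theta'\|^2 .
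\]
\end{lemma}

As in \citet{liu}, set
\[
L=L_{\theta\theta}+\frac{L_{\theta x}L_{x\theta}}{2\mu},\qquad
\Delta=\LD(\theta_0)-\inf\LD,\qquad
\eta=\min\left(\frac1L,\sqrt{\frac{\Delta}{L\sigma^2T}}\right),
\]
with $\eta=1/L$ when $\sigma=0$. We take $L>0$ and $0<\Delta<\infty$, so that
$\eta$ is a positive number.

\begin{theorem}\label{thm}
Run ConAdv with step size $\eta$ under Assumptions~\ref{a:lip}--\ref{a:noise},
and put
\[
b=\frac{L_{\theta x}}2
\left(\frac{\eta\tau ML_{x\theta}}{\mu}+\sqrt{\frac\lambda\mu}\right).
\]
For every $T\ge1$,
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\|\nabla\LD(\theta_t)\|^2
\le2\sigma\sqrt{\frac{L\Delta}T}+2b^2+\frac{2L\Delta}T .
\end{equation}
If $T\sigma^2\ge16L\Delta$, the last term can be omitted. In particular, since
$\eta\le1/L$, the bound \eqref{eq:printed} then holds.
\end{theorem}

For $T\sigma^2\ge L\Delta$, the right side of \eqref{eq:main} is at most
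$4\sigma\sqrt{L\Delta/T}+2b^2$, which is the form obtained without delay by
\citet{sinha} and \citet{wang}. Keeping $\eta$ inside $b$ also shows that, for
$\sigma>0$ and fixed $\tau$ and $M$, the bound tends to
$L_{\theta x}^2\lambda/(2\mu)$ as $T\to\infty$. This limit does not depend on the
delay.

\section{Does the Printed Bound Hold for Every $T$?}

It does not. After division by $\eta T/2$, the telescoped inequality in the proof
of \citet{liu} contains $2\Delta/(\eta T)+2L\eta\sigma^2$. This is at least
$4\sigma\sqrt{L\Delta/T}$ for every $\eta$, so the last line of that proof does
not follow. The next example shows that for short runs the statement itself fails.

\subsection{Setup}

Let $\theta$ and $x$ be scalars, and take $n=2$, $x_1=x_2=0$, $y_1=1$, $y_2=-1$,
$\epsilon=1$ and
\[
f_i(\theta,x)=\tfrac12(\theta-y_i)^2-\tfrac12x^2 .
\]
Each batch is a single index $i_t$, drawn uniformly and independently. The attack
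returns the exact maximizer $0$. Then $\LD(\theta)=(\theta^2+1)/2$,
$\Delta=\theta_0^2/2$ and
\[
\hat g_t=g_t=\theta_t-y_{i_t},\qquad
\theta_{t+1}=(1-\eta)\theta_t+\eta y_{i_t}.
\]
Assumptions~\ref{a:lip}, \ref{a:concave} and~\ref{a:noise} hold with
$L=L_{\theta\theta}=\mu=\sigma=1$ and $L_{\theta x}=L_{x\theta}=0$, and
\eqref{eq:lambda} holds with $\lambda=0$. Since $\eta\le1$, we have
$|\theta_t|\le\max(1,|\theta_0|)$, so Assumption~\ref{a:bounded} holds with
$M=|\theta_0|+2$. For any delay, \eqref{eq:printed} now reads
$\frac1T\sum_{t<T}\E\theta_t^2\le2\sqrt{\Delta/T}$.

\subsection{Analysis of the Extra Term}

At $T=1$ this says $2\Delta\le2\sqrt\Delta$, which is false for $\Delta>1$.
Letting $\Delta\to\infty$ shows that the coefficient $2$ of $L\Delta/T$ in
\eqref{eq:main} cannot be lowered, whatever constants multiply the other two
terms.

\subsection{Analysis of the Threshold}

Fix $h\in(1/2,1)$ and let $\theta_0=h\sqrt{2T}$. Then $\eta=h$ and
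$T\sigma^2/(L\Delta)=h^{-2}$. The recursion
$\E\theta_{t+1}^2=(1-h)^2\E\theta_t^2+h^2$ has the solution
\[
\E\theta_t^2=\frac h{2-h}+(1-h)^{2t}\left(2h^2T-\frac h{2-h}\right).
\]
As $T\to\infty$, the left side of \eqref{eq:printed} therefore tends to
$3h/(2-h)$. The right side is $2h$, which is smaller because $h>1/2$. Since
$h^{-2}$ can be arbitrarily close to $4$, the number $16$ in Theorem~\ref{thm}
cannot be replaced by any number below $4$. We do not determine the best
threshold in $[4,16]$.

\section{Conclusions}

The convergence of ConAdv follows from a bound on the regret of a reused attack
and a completed square. This argument gives the bound of \citet{liu} with its
printed constants once $T\sigma^2\ge16L\Delta$. For shorter runs it gives the same
bound plus $2L\Delta/T$, a term that cannot be dropped in general.

\appendix
\section{Appendix}

\subsection{The proof of Lemma~\ref{lem}}

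For (a), apply Assumption~\ref{a:concave} with $x=x_i^*(\theta)$ and $x'=z$. The
linear term is nonpositive because $x$ is a maximizer over the convex set $\X_i$.

For (b), put $x=x_i^*(\theta)$, $x'=x_i^*(\theta')$, $d=\|x-x'\|$ and
$r=\|\theta-\theta'\|$. Then
\[
R_i(\theta,x')+R_i(\theta',x)
=f_i(\theta,x)-f_i(\theta,x')-f_i(\theta',x)+f_i(\theta',x')\le crd .
\]
Indeed, the mean value theorem gives the bound $L_{\theta x}dr$ when applied to
$f_i(\cdot,x)-f_i(\cdot,x')$, and $L_{x\theta}rd$ when applied to
$f_i(\theta,\cdot)-f_i(\theta',\cdot)$. By (a),
$R_i(\theta',x)\ge\mu d^2/2$. Hence
$R_i(\theta,x')\le crd-\mu d^2/2\le c^2r^2/(2\mu)$. \qed

\subsection{The proof of Theorem~\ref{thm}}

\paragraph{Descent.}
Fix $\theta'$, and let
$H(\theta)=\frac1{2n}\sum_i[f_i(\theta,x_i)+f_i(\theta,x_i^*(\theta'))]$ be the
loss with the attacks frozen at $\theta'$. By Lemma~\ref{lem}(b) and
$c^2\le L_{\theta x}L_{x\theta}$,
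\[
0\le\LD(\theta)-H(\theta)=\frac1{2n}\sum_iR_i(\theta,x_i^*(\theta'))
\le\frac{L-L_{\theta\theta}}2\|\theta-\theta'\|^2 .
\]
So $\LD$ is differentiable at $\theta'$, with the same value and gradient there as
$H$. Since $\nabla H$ is $L_{\theta\theta}$-Lipschitz, Taylor's formula for $H$
gives
\begin{equation}\label{eq:descent}
\LD(\theta)\le\LD(\theta')+\langle\nabla\LD(\theta'),\theta-\theta'\rangle
+\frac L2\|\theta-\theta'\|^2 .
\end{equation}

\paragraph{Gradient error.}
Let $s=t-\tau$. The two parts of Lemma~\ref{lem} and Assumption~\ref{a:bounded}
give
\[
\|x_i^*(\theta_t)-x_i^*(\theta_s)\|\le\frac c\mu\|\theta_t-\theta_s\|
\le\frac{\eta\tau ML_{x\theta}}\mu .
\]
For $d=\|x_i^*(\theta_s)-\hat x_i(\theta_s)\|$, Lemma~\ref{lem}(a),
Assumption~\ref{a:concave} and \eqref{eq:lambda} give
\[
\frac\mu2d^2\le R_i(\theta_s,\hat x_i(\theta_s))\le\lambda-\frac\mu2d^2 ,
\]
so $d\le\sqrt{\lambda/\mu}$. Adding the two distances and using
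Assumption~\ref{a:lip}, we get $\|g_t-\hat g_t\|\le b$.

\paragraph{Completing the square.}
Write $h=L\eta\in(0,1]$, $D=L\Delta/T$, $G_t=\nabla\LD(\theta_t)$ and
$A=\frac1T\sum_{t<T}\E\|G_t\|^2$. By Assumption~\ref{a:bounded}, the iterates up
to time $T$ lie in a fixed ball, so all expectations below are finite. For any
$k>1$, inequality \eqref{eq:descent} and Young's inequality
$\|u+v\|^2\le\frac k{k-h}\|u\|^2+\frac kh\|v\|^2$ give
\[
\|G_t\|^2+2L\bigl(\LD(\theta_{t+1})-\LD(\theta_t)\bigr)
\le\|G_t-h\hat g_t\|^2
\le\frac k{k-h}\|G_t-hg_t\|^2+khb^2 .
\]
By Assumption~\ref{a:noise},
$\E\|G_t-hg_t\|^2\le(1-h)^2\E\|G_t\|^2+h^2\sigma^2$. Taking expectations and
averaging over $t$, we find
\[
A-2D\le\frac k{k-h}\bigl((1-h)^2A+h^2\sigma^2\bigr)+khb^2 .
\]
Multiplication by $(k-h)/h$ turns this into
\begin{equation}\label{eq:master}
(2k-1-kh)A\le2(k-h)\frac Dh+kh\sigma^2+k(k-h)b^2 .
\end{equation}

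It remains to insert the step size. Let $S=\sigma\sqrt D$. If $h=1$, then
$\sigma^2\le S$, and $k=2$ gives $A\le2D+2\sigma^2+2b^2$, which implies
\eqref{eq:main}. If $h<1$, then $D/h=h\sigma^2=S$, and $k=2$ gives
\[
A\le\Bigl(2+\frac{2h}{3-2h}\Bigr)S+\Bigl(1+\frac1{3-2h}\Bigr)b^2
\le2S+2D+2b^2 ,
\]
which is again \eqref{eq:main}. Finally, $T\sigma^2\ge16L\Delta$ means $h\le1/4$.
In this case $k=3$ in \eqref{eq:master} gives
\[
A\le\frac{9-2h}{5-3h}\,S+\frac{9-3h}{5-3h}\,b^2\le2S+2b^2 ,
\]
because $9-2h\le10-6h$. \qed

\end{document}
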